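\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the Continuous-Time Convergence\\ of Federated Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated averaging (FedAvg) trains a shared model by alternating local stochastic gradient steps with averaging on a server. Overman and Klabjan model the server weights by a stochastic differential equation and bound its rate of convergence for non-convex and for weakly quasi-convex losses. We derive both results from It\^o's formula and one elementary estimate for a single communication round. The argument needs no regularity theory for the coefficients and no separate estimate of the server's trajectory. It uses fewer assumptions, and for weakly quasi-convex losses it gives the rate $\mathcal O(\log^2 t/\sqrt t)$ with a learning rate for which the original bound does not tend to zero. The printed theorems need corrections to some constants, and we show by examples that these corrections cannot be avoided.
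\end{abstract}

\section{Introduction}
In federated learning, several clients train one model without pooling their data. The basic algorithm is FedAvg \citep{mcmahan}. In each round, every client starts from the server's weights and takes $E$ steps of stochastic gradient descent (SGD) on its own loss. The server then moves toward the average of the results. Since the clients evaluate their gradients at different points, the server's update is a biased estimate of the gradient of the global loss.

\citet{ok} introduced a stochastic differential equation (SDE) for the server weights. Their main result, Theorem~4.5, bounds the expected squared gradient at a random time for non-convex losses. Its companion, Theorem~4.9, bounds the optimality gap for weakly quasi-convex losses. The proofs apply Dynkin's formula to a diffusion. To prepare for this, they differentiate through the local iterations to show that the drift is Lipschitz, and they cite a Lipschitz result for the volatility. A client drift lemma then feeds a separate remainder estimate for each theorem. The second proof also tracks how far the server travels, which puts a stochastic integral inside a time integral.

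We show that most of this can be removed. It suffices to know that the mean gradient on a client changes by $\mathcal O(\eta)$ per local step, where $\eta$ is the client learning rate, and that the coefficients of the SDE are bounded. Both facts come from one bound on the second moment of a stochastic gradient.

This paper makes three contributions.
\begin{enumerate}
\item We prove the non-convex theorem with one short lemma and It\^o's formula. The proof applies to every weak solution, and it allows state-dependent noise and a varying server learning rate.
\item We prove the weakly quasi-convex theorem with the same lemma. A scalar inequality of the form $y'\le 2b\sqrt y$ replaces the trajectory estimate and gives a stronger bound.
\item We correct the constants of the printed theorems. The gradient bound must be Euclidean, as it is in the original proofs. One trace estimate omits a dimension factor, and one initial distance must be squared. We give a counterexample for each point. We also show that the printed non-convex inequality survives the faulty trace estimate when the step sizes are small.
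\end{enumerate}

Section~\ref{sec:related} credits the ideas we use, and Section~\ref{sec:model} defines the SDE. Section~\ref{sec:conv} states the convergence results, and Section~\ref{sec:const} examines the printed constants. The convergence theorems are proved in full in Sections~\ref{pf:lemma}--\ref{pf:wqc}. The rest of the appendix compares them with the original statements.

\section{Related Work}
\label{sec:related}
For SGD on one machine, \citet{ol} obtain continuous-time rates from the energies $F-F^*$ and $\|w-w^*\|^2$, evaluating the process at a time drawn in proportion to the learning rate. \citet{ok} use these devices, and so do we. Further rates for the continuous-time model of SGD appear in \citet{fontaine}.

For discrete FedAvg, controlling the local steps through a second moment bound is standard \citep{stich,yu,li}. Viewing a whole round as one biased gradient step is also known \citep{huo,fedpa}, and \citet{as} analyze biased SGD in general. Our Lemma~\ref{lem:bias} is an estimate of this familiar kind. It takes the place of the client drift lemma and both remainder estimates of \citet{ok}.

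The square-root argument in our second proof is the one behind the inequality of \citet{ouiang}. \citet[Proposition~1]{schmidt} obtain a discrete bound of the same shape for inexact proximal gradient methods. We claim none of these tools as new.

The closest work is \citet{ok}, and we know of no other proof of their theorems. \citet{glasgow} also use an SDE to study FedAvg, but theirs describes the local iterates.

\section{Continuous-Time Formulation}
\label{sec:model}
We recall the model of \citet{ok}. Client $k\in\{1,\dots,Q\}$ holds $N_k$ sample losses $F_j:\R^d\to\R$, $j\in I_k$, with average $F^k$. The global loss is $F=\sum_kp_kF^k$, where the weights $p_k\ge0$ sum to one. A mini-batch gradient with batch size $S$ has mean $\nabla F^k$ and covariance
\begin{equation}
\label{eq:sigma}
\Sigma_k=\Big(\frac1S-\frac1{N_k}\Big)\frac1{N_k-1}\sum_{j\in I_k}(\nabla F_j-\nabla F^k)(\nabla F_j-\nabla F^k)^T,
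\end{equation}
and the model replaces it by a Gaussian with these moments.

The clients share a learning rate $\eta(s)$, and the server has learning rate $\eta_0(s)$. Both are deterministic, positive, measurable and locally bounded. A round started at time $s$ from the point $x$ is the recursion
\[
x_0^k=x,\qquad x_{i+1}^k=x_i^k-\eta(s)g_i^k,\qquad
g_i^k\sim\mathcal N\big(\nabla F^k(x_i^k),\Sigma_k(x_i^k)\big)\ \text{given the past}.
\]
Let $m(s,x)$ and $V(s,x)$ be the mean and covariance of $\sum_kp_k\sum_{i=0}^{E-1}g_i^k$, and put $\gamma=\eta_0\eta$. For a discretization parameter $h>0$ and a fixed initial point $w(0)$, the server weights solve
\begin{equation}
\label{eq:sde}
dw(s)=-\gamma(s)\,m(s,w(s))\,ds+\gamma(s)\sqrt h\,V(s,w(s))^{1/2}\,dB(s),
\end{equation}
where $B$ is a standard Brownian motion. In the original notation, $w_0=w$, $\hat M=-\eta m$ and $\hat V_1=V$.

Our results hold for any weak solution of \eqref{eq:sde}, so uniqueness plays no role.\footnote{Existence needs no Lipschitz estimate either. An SDE with bounded continuous coefficients has a weak solution \citep[Theorem~5.4.22]{ks}. For continuous learning rates this applies on each finite time interval, with time as an extra coordinate: under Assumption~\ref{ass:main}, $m$ and $V$ are bounded, and they are continuous by dominated convergence.}

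\section{Convergence Proofs}
\label{sec:conv}
Vector norms are Euclidean unless marked otherwise.

\begin{assumption}
\label{ass:main}
Each $F^k$ is twice differentiable with $\mu$-Lipschitz gradient, and $F^*=\inf F$ is finite. For all $x$ and $k$,
\[
\|\nabla F^k(x)\|\le L,\qquad \|\nabla F^k(x)\|^2+\Tr\Sigma_k(x)\le G_k^2 .
\]
\end{assumption}

Set
\[
G=\sum_kp_kG_k,\qquad c=\tfrac12\mu E(E-1)G,\qquad \beta(s)=\min\{c\,\eta(s),\,2EL\}.
\]
The assumption gives $\EE\|g_i^k\|^2\le G_k^2$, so the triangle inequality in mean square yields
\begin{equation}
\label{eq:bounded}
\|m\|^2+\Tr V\le E^2G^2 .
\end{equation}
We let $\nu$ and $K$ be any constants such that, almost surely, for all $s$ and $x$,
\[
\Tr V(s,w(s))\le\nu,\qquad \Tr\big(V(s,w(s))\nabla^2F(x)\big)\le K .
\]
This is no further assumption, since $\nu=E^2G^2$ and $K=\mu\nu$ always work. For a horizon $t>0$, put $\Phi(t)=\int_0^t\gamma$ and $\varphi(t)=\int_0^t\eta$. The random time $\tilde t\in[0,t]$ is independent of $w$ and has density $\gamma/\Phi(t)$. This density equals $\eta/\varphi(t)$ when $\eta_0$ is constant.

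By the \emph{original hypotheses} we mean those of \citet{ok}, with the gradient bound read in the Euclidean norm, as in their proofs. Each $F_j$ is twice differentiable and $\mu$-smooth, with gradient and diagonal Hessian entries bounded by $L$. The $\Sigma_k$ are constant, $V(s,w(s))$ has spectral norm at most $V^*$, and $F$ has a minimizer. (Their normality assumption serves only to motivate the SDE.) These hypotheses imply Assumption~\ref{ass:main}, and we may take
\[
G_k=L+\sqrt{\Tr\Sigma_k},\qquad \nu=dV^*.
\]
With this choice, the original constants satisfy
\begin{equation}
\label{eq:constants}
C_2:=\mu E^2\sum_kp_k\big(L+\sqrt{\Tr\Sigma_k}\big)\ge 2c,\qquad C_1:=\tfrac12LC_2\ge Lc .
\end{equation}

\subsection{Non-convex loss functions}
Our main theorem bounds the gradient at the random time.

\begin{theorem}
\label{thm:nc}
Under Assumption~\ref{ass:main},
\[
\EE\|\nabla F(w(\tilde t))\|^2\le\frac{1}{E\,\Phi(t)}\left[F(w(0))-F^*+\int_0^t\Big(L\gamma\beta+\frac{hK}{2}\gamma^2\Big)ds\right].
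\]
\end{theorem}
\begin{proof}
See Section~\ref{pf:nc}.
\end{proof}

\begin{corollary}
\label{cor:nc}
Under the original hypotheses with $\eta_0=1$,
\begin{equation}
\label{eq:nc}
\EE\|\nabla F(w(\tilde t))\|^2\le\frac{F(w(0))-F^*}{E\varphi(t)}+\frac1{E\varphi(t)}\int_0^t\Big(C_1+\frac{hK}{2}\Big)\eta(s)^2\,ds .
\end{equation}
\end{corollary}
\begin{proof}
Here $\gamma=\eta$, and $L\beta\le C_1\eta$ by \eqref{eq:constants}.
\end{proof}

This is Theorem~4.5 of \citet{ok}, where the trace bound $K$ is given the value $V^*L$. That value is valid if $d=1$, or more generally if $L$ bounds the nuclear norm of $\nabla^2F$. The value $K=d\mu V^*$ is always valid. Section~\ref{sec:const} returns to this point, which does not affect the rates in $t$. For example, $\eta(s)=(1+s)^{-1/2}$ gives $\mathcal O(\log t/\sqrt t)$.

\subsection{Weakly quasi-convex loss functions}
\begin{assumption}
\label{ass:wqc}
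There are $\tau>0$ and a minimizer $w^*$ of $F$ such that $\langle\nabla F(x),x-w^*\rangle\ge\tau(F(x)-F^*)$ for all $x$.
\end{assumption}
\citet{ok} impose weak quasi-convexity about $w^*$ on every sample loss, and averaging gives the condition above. Write $r=\|w(0)-w^*\|$.

\begin{theorem}
\label{thm:wqc}
Under Assumptions~\ref{ass:main} and~\ref{ass:wqc},
\[
\EE F(w(\tilde t))-F^*\le\frac1{2\tau E\,\Phi(t)}\left[\Big(r^2+h\nu\int_0^t\gamma^2\,ds\Big)^{1/2}+\int_0^t\gamma\beta\,ds\right]^2 .
\]
\end{theorem}
\begin{proof}
See Section~\ref{pf:wqc}.
\end{proof}

Weakening this bound brings it to the original form.

\begin{corollary}
\label{cor:wqc}
Under the original hypotheses and Assumption~\ref{ass:wqc}, with $\eta_0$ constant,
\[
\EE F(w(\tilde t))-F^*\le\frac1{\tau\eta_0\varphi(t)}\left[\frac{r^2}2+\eta_0^2C_2LE\int_0^t\eta^2\varphi\,ds+\frac{dh\eta_0^2V^*}{2}\int_0^t\eta^2\,ds\right].
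\]
\end{corollary}
\begin{proof}
See Section~\ref{pf:cor}.
\end{proof}

This is the bound of Theorem~4.9 of \citet{ok} with two nonnegative terms deleted and with the initial term $r$ corrected to $r^2/2$.\footnote{We compare with the last display of their proof, which agrees with their statement when $\eta_0=1$. The statement drops some factors of $\eta_0$. Without them, the bound for $\eta(s)=1/(1+s)$ would tend to zero uniformly in $\eta_0\le1$, although the process stops moving as $\eta_0\to0$.} Theorem~\ref{thm:wqc} itself can be much stronger. For constant $\eta_0$ and $\eta(s)=(1+s)^{-1/2}$, both of its integrals are $\mathcal O(\log t)$, so the gap is $\mathcal O(\log^2t/\sqrt t)$. The original bound does not tend to zero for this schedule, because $\varphi(t)^{-1}\int_0^t\eta^2\varphi\to2$.

\section{On the Constants in the Original Statements}
\label{sec:const}
The convergence proofs do not depend on this section. It accounts for the differences between our corollaries and the printed theorems.

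\medskip
\noindent\textbf{When the printed constant holds.}
The original proof obtains $K=V^*L$ by bounding the trace of a product by the product of the spectral norms, which omits a factor $d$. For small step sizes, the slack in $C_1$ absorbs the whole trace term, in every dimension.

\begin{theorem}
\label{thm:verbatim}
Assume the original hypotheses and $\eta_0=1$. Suppose that $h\le1/E$, or that $h\le1$ and $2\mu E\eta(s)\le1$ for all $s$. Then \eqref{eq:nc} holds with the term $hK/2$ deleted. In particular, the inequality of Theorem~4.5 of \citet{ok} holds exactly as printed.
\end{theorem}
\begin{proof}
See Section~\ref{pf:verbatim}.
\end{proof}

\noindent\textbf{Why corrections are needed.}
No proof can give the printed statements without some amendment.

\begin{theorem}
\label{thm:examples}
For Theorems~4.5 and~4.9 of \citet{ok} as printed:
\begin{enumerate}
\item[(a)] Both can fail, for any $h$, if the hypothesis $\|\nabla F_j\|_\infty\le L$ is read coordinatewise.
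\item[(b)] With the Euclidean reading, Theorem~4.5 can fail when $d$ and $h$ are large.
\item[(c)] Theorem~4.9, with its unsquared initial distance, can fail even when $d=1$ and $\eta_0=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{pf:examples}.
\end{proof}

Under the coordinatewise reading, our results apply with $\sqrt d\,L$ in place of $L$. We have not determined the exact range of step sizes for which the printed non-convex constant is valid.

\section{Conclusion}
Both convergence theorems for the FedAvg SDE follow from a bound on the bias of one round and It\^o's formula. The proofs use only the conditional mean and second moment of each local gradient. They therefore also apply when $m$ and $V$ are computed from true mini-batches in place of Gaussian ones. Like the original results, ours concern the SDE and do not bound its distance from the discrete algorithm.

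\section*{Impact Statement}
This work simplifies and corrects a theoretical analysis of an existing algorithm. We foresee no direct societal consequences.

\appendix
\section{Proofs}
Our only tool from stochastic calculus is It\^o's formula \citep[Theorem~3.3.6]{ks}. For $U\in C^2(\R^d)$ with bounded Hessian, it gives
\begin{equation}
\label{eq:ito}
\EE U(w(t))-U(w(0))=\int_0^t\EE\Big[-\gamma\langle\nabla U,m\rangle+\frac{h\gamma^2}2\Tr(V\nabla^2U)\Big]ds,
\end{equation}
with the integrand evaluated at $(s,w(s))$. The stochastic integral has mean zero because its integrand is square integrable. Indeed, the coefficients are bounded on $[0,t]$ by \eqref{eq:bounded}, so $\EE\|w(s)\|^2$ is bounded there, and $\nabla U$ grows at most linearly.

\begin{lemma}
\label{lem:bias}
Under Assumption~\ref{ass:main}, $\|m(s,x)-E\,\nabla F(x)\|\le\beta(s)$ for all $s$ and $x$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:bias}}
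\label{pf:lemma}
\begin{proof}
The means $\EE g_i^k=\EE\nabla F^k(x_i^k)$ start at $\nabla F^k(x)$ and satisfy
\[
\|\EE g_{i+1}^k-\EE g_i^k\|\le\mu\eta\,\EE\|g_i^k\|\le\mu\eta G_k .
\]
So $\EE g_i^k$ is within $i\mu\eta G_k$ of $\nabla F^k(x)$. It is also within $2L$, since both vectors have norm at most $L$. Sum over $0\le i<E$ and average with the weights $p_k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nc}}
\label{pf:nc}
\begin{proof}
Since $\|\nabla F\|\le L$, the lemma gives $\langle\nabla F,m\rangle\ge E\|\nabla F\|^2-L\beta$. Taking $U=F$ in \eqref{eq:ito},\footnote{If $\nabla^2F$ is not continuous, apply \eqref{eq:ito} to a mollification of $F$. Its Hessian is an average of Hessians of $F$, so the trace is still at most $K$. Then pass to the limit, using that the mollifications and their gradients converge uniformly.} we obtain
\[
F^*-F(w(0))\le-E\int_0^t\gamma\,\EE\|\nabla F(w(s))\|^2ds+\int_0^t\Big(L\gamma\beta+\frac{hK}2\gamma^2\Big)ds .
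\]
The first integral equals $\Phi(t)\,\EE\|\nabla F(w(\tilde t))\|^2$, and rearranging proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wqc}}
\label{pf:wqc}
\begin{proof}
Let $u(s)=\EE\|w(s)-w^*\|^2$ and $\delta(s)=\EE F(w(s))-F^*\ge0$. Take $U(x)=\|x-w^*\|^2$ in \eqref{eq:ito}. By the lemma, Assumption~\ref{ass:wqc} and $\EE\|w-w^*\|\le\sqrt u$,
\[
u'\le-2\tau E\gamma\delta+2\gamma\beta\sqrt u+h\nu\gamma^2\qquad\text{almost everywhere}.
\]
Hence the absolutely continuous function
\[
y(s)=u(s)+2\tau E\int_0^s\gamma\delta+h\nu\int_s^t\gamma^2,\qquad 0\le s\le t,
\]
satisfies $y'\le2\gamma\beta\sqrt y$. Thus $(\sqrt{y+\varepsilon})'\le\gamma\beta$ for every $\varepsilon>0$, and so $\sqrt{y(t)}\le\sqrt{y(0)}+\int_0^t\gamma\beta$. This proves the theorem, because $y(0)=r^2+h\nu\int_0^t\gamma^2$ and $y(t)\ge2\tau E\,\Phi(t)\,(\EE F(w(\tilde t))-F^*)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:wqc}}
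\label{pf:cor}
\begin{proof}
Write the bracket in Theorem~\ref{thm:wqc} as $P+D(t)$, where $D(s)=\int_0^s\gamma\beta$ and $\nu=dV^*$. We have $(P+D)^2\le E(P^2+D^2)$: this is clear for $E\ge2$, and $D=0$ for $E=1$. The two bounds in the definition of $\beta$, together with $2c\le C_2$, give
\[
\tfrac12D(t)^2=\int_0^t\gamma\beta D\,ds\le\int_0^t(\eta_0c\,\eta^2)(2EL\eta_0\varphi)\,ds\le\eta_0^2C_2LE\int_0^t\eta^2\varphi\,ds .
\]
Substitute these two inequalities and $\Phi=\eta_0\varphi$ into the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:verbatim}}
\label{pf:verbatim}
\begin{proof}
Put $\sigma_k=\sqrt{\Tr\Sigma_k}$ and $\sigma=\sum_kp_k\sigma_k$, so that $C_1=\frac12\mu E^2L(L+\sigma)$. The coefficient in \eqref{eq:sigma} is at most $1/N_k$, which gives $\sigma_k^2\le L^2-\|\nabla F^k\|^2$. We may therefore apply Theorem~\ref{thm:nc} with $G_k=L$ and $K=\mu\nu$. It remains to show $Lc+h\mu\nu/2\le C_1$, that is,
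\[
h\nu\le EL^2+E^2L\sigma .
\]
If $h\le1/E$, this holds with $\nu=E^2L^2$ from \eqref{eq:bounded}.

In the other case, fix $k$ and let $v_i^2$ be the trace of the covariance of $\sum_{l<i}g_l^k$. The vector $\nabla F^k(x_i^k)$ is a $\mu\eta$-Lipschitz function of this sum, and the next noise term is uncorrelated with the past. Hence $v_1=\sigma_k$ and $v_{i+1}^2\le(1+\mu\eta)^2v_i^2+\sigma_k^2$. For $1\le i<E$ we have $(1+\mu\eta)i\le i+\frac12$ and $(i+\frac12)^2+1\le(i+1)^2$, so induction gives $v_E\le E\sigma_k$. By the triangle inequality over clients we may take $\nu=E^2\sigma^2\le E^2L\sigma$, which suffices when $h\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:examples}}
\label{pf:examples}
\begin{proof}
Let $f(x)=\sqrt{1+\|x\|^2}$, in any dimension. It is convex and $1$-smooth, and $\|\nabla f\|\le1$. All three examples have $\eta_0=\mu=\tau=1$, convex sample losses, constant $\Sigma_k$, and exactly Gaussian (possibly degenerate) updates. The printed non-convex bound is \eqref{eq:nc} with $K=V^*L$. When $V^*=0$, the printed weakly quasi-convex bound is
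\[
\frac1{\varphi(t)}\Big[r+C_2LE\int_0^t\eta^2\varphi\,ds+C_2r\int_0^t\eta^2\,ds\Big].
\]

(a) Take $Q=E=2$, $p_1=p_2=\frac12$ and $\eta=1$. Every sample on the first client has loss $\sum_{l=1}^d(f(x_l)+x_l)$, and every sample on the second has loss $-\sum_{l=1}^dx_l$. The coordinatewise bounds hold with $L=2$, and there is no noise. Start at the minimizer $w(0)=0$. Every coordinate solves the same scalar differential equation, with initial velocity $-f'(-1)/2\ne0$. For fixed $t>0$, the left side of each theorem is therefore a positive constant times $d$. Neither right side depends on $d$.

(b) Take $Q=E=S=1$ and the $2d$ sample losses $f(x)\pm x_l$, $1\le l\le d$. Then $F=f$, $V=I/d$, $L=2$ and $C_1=3$. Choose $h=d$, $\eta=2/(d-1)$ and $w(0)=0$. As $t\to\infty$, the printed bound tends to $4\eta=8/(d-1)$.

The SDE is $dw=-\eta\nabla f(w)\,ds+\eta\,dB$. With $z=\|\nabla f\|^2=1-f^{-2}$, we have $\Delta f=(d-z)/f\ge(d-1)(1-z)$. So \eqref{eq:ito} gives
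\[
\EE f(w(t))-1\ge\eta\int_0^t\big(1-2\,\EE z(w(s))\big)ds .
\]
Since $\langle x,\nabla f(x)\rangle\ge0$, it also gives $\EE\|w(t)\|^2\le d\eta^2t$, so the left side above is $\mathcal O(\sqrt t)$. Dividing by $t$ shows that $\liminf_{t\to\infty}\EE\|\nabla F(w(\tilde t))\|^2\ge\frac12$. This exceeds $8/(d-1)$ when $d\ge18$.

(c) Take $d=Q=E=L=1$ and let every sample loss be $f$, so that $V^*=0$ and $C_2=1$. Choose $w(0)=10$, $\eta=1/10$ and $t=50$. Since $|w'|\le1/10$, we have $w\ge5$ on $[0,t]$, and the optimality gap exceeds $4$ throughout. The printed bound equals $2+\frac14+1<4$.
\end{proof}

\end{document}
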